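# Global convergence of generalized natural residual neural networks and the hardness of choosing the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alcantara and Chen introduced complementarity functions with a continuous exponent $p$ and asked how $p$ influences the associated gradient neural networks. We study global convergence of the two networks that they recommend, for $p$ in any fixed range $(1,\bar p]$. Given a Boolean circuit, we construct in polynomial time a linear complementarity problem on which the networks converge globally if the circuit accepts the leading binary digits of $(p-1)/(\bar p-1)$, and are trapped from the origin if it rejects them. The first statement excludes prescribed small margins where the digits change. The matrix is a symmetric M-matrix arbitrarily close to the identity. Hence it is NP-hard to decide whether some $p\in(1,\bar p]$ gives global convergence. For symmetric positive definite matrices this question is $\Sigma_2^{\rm P}$-hard, and deciding global convergence for one fixed $p>1$ is coNP-hard. In dimension $n$, the set of successful exponents can have $2^{\Omega(n)}$ components. For the unsymmetrized network and any P-matrix, it has at most $2^{O(n^2)}$.

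*Keywords:* Complementarity Functions, Natural Residual Function, Neural Network, Computational Complexity

## 1. Motivation

For a mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$

We only need the linear case $F(x)=Mx+q$, where $M$ is a P-matrix. The problem then has a unique solution $x^*$.

Put $\theta(t)=\operatorname{sgn}(t)|t|^p$ and $t_+=\max\{t,0\}$. Extending the families with odd exponents in [3, 5], Alcantara and Chen [2] defined the generalized natural residual function and its first symmetrization,

$$\widetilde\phi^p_{\rm NR}(a,b)=\theta(a)-(a-b)_+^p,\qquad
\widetilde\phi^p_{\rm S-NR}(a,b)=\begin{cases}\theta(a)-(a-b)^p&\text{if }a\ge b,\\ \theta(b)-(b-a)^p&\text{if }a<b.\end{cases}\tag{1}$$

Either choice of $\phi$ in (1), with $p>1$, gives a neural network

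$$\frac{dx}{dt}=-\nabla\Psi(x),\qquad \Psi(x)=\frac12\sum_{i=1}^n\phi(x_i,F_i(x))^2 .\tag{2}$$

The gain in [2] only rescales time, so we set it to one. We omit the second symmetrization, which [2] advises against using. A network is called *globally convergent* if every trajectory, from every initial point, tends to $x^*$.

For $\widetilde\phi^p_{\rm NR}$, all equilibria are solutions when $\nabla F-I$ is a P-matrix. For $\widetilde\phi^p_{\rm S-NR}$, all feasible equilibria are solutions when $F$ is a $P_0$-function [1, 2]. Neither condition involves $p$, although the simulations in [2] depend on $p$ irregularly. That paper leaves the influence of $p$ as an open question and recommends $p\in(1,3)$. Its Section 5 also conjectures that the region of attraction of a solution shrinks as $p$ grows. By comparison, the Fischer–Burmeister merit function and its generalization have no spurious stationary points on monotone problems, whatever the exponent [4, 10].

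This paper shows how far a theory of global convergence for (2) can go. Throughout, $\bar p\ge2$ is a fixed integer and $p\in(1,\bar p]$. The choice $\bar p=3$ covers the recommended range. Our results are as follows.

(i) For symmetric matrices near the identity and $-q\in[1/2,2]^n$, we give a combinatorial criterion that decides global convergence outside a thin borderline region (Theorem 2.1). It yields a two-dimensional counterexample to the conjecture above.

(ii) We show that arbitrarily small perturbations of $F(x)=x-\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$, make global convergence follow any prescribed Boolean circuit in the digits of $p$, up to small margins (Theorem 3.1).

(iii) We deduce that choosing $p\in(1,\bar p]$ is NP-hard for Stieltjes matrices, that is, symmetric positive definite matrices with nonpositive off-diagonal entries. Moreover, unless ${\rm P}={\rm NP}$, no necessary and sufficient condition for global convergence on symmetric positive definite problems can be checked in polynomial time, even for one fixed $p$ (Theorem 4.1).

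(iv) We construct problems with $2^{\Omega(n)}$ alternations between success and failure as $p$ increases. For $\widetilde\phi^p_{\rm NR}$ and P-matrices, we prove the upper bound $2^{O(n^2)}$ (Theorem 4.2).

The closest earlier results that we know concern other systems. Floréen and Orponen [8] proved hardness results for attraction domains of binary Hopfield nets. Šíma and Orponen [15] simulated discrete networks by continuous-time symmetric Hopfield nets. Sharma [14] proved NP-hardness of parameter tuning for gradient descent on piecewise quadratic objectives. In our setting the form of the objective is prescribed by (1), and the underlying problem is almost trivial.

We borrow two standard devices. Double-rail logic makes a circuit monotone [11], and geometrically decreasing weights make a threshold circuit symmetric (see [13]). The new ingredients are the criterion in (i), the extraction of the digits of $p$, and a release mechanism that turns acceptance into convergence from every initial point.

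Section 2 proves the criterion, and Section 3 gives the construction. Section 4 derives the consequences for the choice of $p$. Their scope is discussed in Section 5, and Section 6 concludes.

## 2. Stability Analysis Near the Identity

The merit function of $\widetilde\phi^p_{\rm NR}$ is continuously differentiable, while that of $\widetilde\phi^p_{\rm S-NR}$ is in general only locally Lipschitz. We therefore define a *trajectory* as a maximal locally absolutely continuous solution of $\dot x\in-\partial\Psi(x)$, where $\partial$ is the Clarke gradient [6]. Such solutions exist from every initial point [7], and they solve (2) classically wherever $\Psi$ is $C^1$. We do not assume uniqueness. Unless stated otherwise, each result holds for both networks and all their trajectories.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. A pair $(W,c)$ is *admissible* if $W$ is symmetric, $\|W\|\le1$ and $c\in[1/2,2]^n$. In this section,

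$$M=I-\varepsilon W,\qquad q=-c,\qquad u=u(x):=x-F(x)=c+\varepsilon Wx.\tag{3}$$

All constants in $O(\cdot)$, and all smallness requirements on $\varepsilon>0$, depend only on $\bar p$. In particular, they are independent of $n$ and uniform as $p\downarrow1$.

For small $\varepsilon$, the matrix $M$ is positive definite and $\|M^{-1}c-c\|\le 2\varepsilon/(1-\varepsilon)\le1/8$. Hence

$$x^*=M^{-1}c,\qquad x_i^*\ge 3/8\quad\text{for all }i.\tag{4}$$

We first confine the dynamics to the cube $Q=[-16,16]^n$.

**Lemma 2.1.** *For small $\varepsilon$ there is $\kappa>0$ such that $\operatorname{sgn}(x_i)d_i\ge\kappa$ whenever $|x_i|=\|x\|\ge16$ and $d\in\partial\Psi(x)$. Every trajectory is defined for all $t\ge0$, enters $Q$ in finite time and remains there.*

**Proof.** Put $\varphi(a,u)=\phi(a,a-u)$. For $u\ge0$, both choices of $\phi$ give $\varphi=\theta(a)-u^p$. For $u<0$, they give $\theta(a)$ and $\theta(a+|u|)-|u|^p$, respectively. At a point where no $u_j$ vanishes,

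$$\partial_i\Psi(x)=(\varphi\,\partial_a\varphi)(x_i,u_i)+\varepsilon\sum_jW_{ij}\,(\varphi\,\partial_u\varphi)(x_j,u_j).\tag{5}$$

Suppose that $X:=\|x\|\ge12$, $|x_i|\ge3X/4$ and $\varepsilon\le1/16$. Then $|u_j|\le2+\varepsilon X\le X/4$ for all $j$. Each of the three formulas for $\varphi$ gives

$$\operatorname{sgn}(x_i)\varphi(x_i,u_i)\ge (X/2)^p-(X/4)^p\ge\tfrac12(X/2)^p,\qquad \partial_a\varphi(x_i,u_i)\ge(X/2)^{p-1}.$$

Also $(\varphi\,\partial_u\varphi)(x_j,u_j)=O(X^{2p-1})$ for all $j$. For small $\varepsilon$, it follows that

$$\operatorname{sgn}(x_i)\,\partial_i\Psi(x)\ge\big(4^{-\bar p}-O(\varepsilon)\big)X^{2p-1}\ge\kappa:=\tfrac12\,4^{-\bar p}.$$

The set where some $u_j$ vanishes is null. The Clarke gradient is the convex hull of limits of gradients taken outside such a set [6, Theorem 2.5.1], so the first assertion follows.

Along a trajectory, for almost every $t$ with $\|x(t)\|\ge16$, we have $\frac d{dt}\|x\|=\operatorname{sgn}(x_i)\dot x_i\le-\kappa$, where $i$ attains the norm. This proves the second assertion. □

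On $Q$ we have $|u_j-c_j|\le16\varepsilon$. For small $\varepsilon$, therefore, $u_j\in[1/4,3]$ on a neighborhood of $Q$. There the two merit functions coincide and are $C^1$, and (5) gives

$$\frac1p\,\dot x_i=|x_i|^{p-1}r_i-\varepsilon(Wv)_i,\qquad r_j:=u_j^p-\theta(x_j),\qquad v_j:=u_j^{p-1}r_j.\tag{6}$$

With $\xi_j:=c_j^{2p-1}$, we also have on $Q$

$$v_j=\xi_j-u_j^{p-1}\theta(x_j)+O(\varepsilon),\qquad \|Wv\|\le V:=3^{\bar p-1}(3^{\bar p}+16^{\bar p}).\tag{7}$$

The first term on the right of (6) vanishes at $x_i=u_i$ and also at $x_i=0$. So the weak coupling decides whether a coordinate can pass through zero. A coordinate near zero contributes about $\xi_j$ to $v$, whereas one near $c_j$ contributes almost nothing. This suggests defining, for nonempty $S\subseteq\{1,\dots,n\}$,

$$h_i(S)=\sum_{j\in S}W_{ij}\,c_j^{2p-1},\qquad \sigma(p)=\max_{S\ne\emptyset}\ \min_{i\in S}h_i(S).\tag{8}$$

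A *trap* is a compact box with nonempty interior which no trajectory can leave, which contains a local minimizer of $\Psi$, and whose distance from $x^*$ is at least $1/4$.

**Theorem 2.1.** *There are positive rational constants $\varepsilon_0$ and $\Gamma$, depending only on $\bar p$, such that the following hold for (3) whenever $(W,c)$ is admissible, $0<\varepsilon\le\varepsilon_0$ and $p\in(1,\bar p]$.*

**(a)** *If $\sigma(p)\le-\Gamma\varepsilon$, then the network is globally convergent.*

**(b)** *If $\sigma(p)\ge\Gamma\varepsilon$, then the network has a trap.*

**(c)** *If $\sigma(p)\ge\Gamma\varepsilon$ and $W_{ij}\ge0$ for $i\ne j$, then some trap contains $[-16,\eta]^n$, where $\eta=\varepsilon^{2/(p-1)}$.*

**Proof.** (a) Let $x$ be an equilibrium. By Lemma 2.1 it lies in $Q$, so

$$|x_i|^{p-1}r_i=\varepsilon(Wv)_i=O(\varepsilon)\quad\text{for all }i.\tag{9}$$

Put $S=\{i:|x_i|<1/8\}$ and suppose that $S\neq\emptyset$. For $j\notin S$, equation (9) gives $r_j=O(\varepsilon)$, and hence $v_j=O(\varepsilon)$. For $i\in S$, we have $r_i\ge4^{-p}-8^{-p}\ge\frac12 4^{-\bar p}$. Thus (9) gives

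$$(Wv)_i\ge0,\qquad |x_i|^p\le|x_i|^{p-1}=O(\varepsilon),$$

and $v_i=\xi_i+O(\varepsilon)$ by (7). Since $\|W\|\le1$, we obtain $h_i(S)\ge-O(\varepsilon)$ for every $i\in S$. This contradicts the hypothesis if $\Gamma$ is large enough.

Therefore $S=\emptyset$, and (9) yields $8^{1-\bar p}\|r\|\le\varepsilon\,3^{\bar p-1}\|r\|$. For small $\varepsilon$ this forces $r=0$. So $x=u(x)$, that is, $x=x^*$.

Once a trajectory is in $Q$, it satisfies $\frac d{dt}\Psi=-\|\nabla\Psi\|_2^2$. The right side is integrable and uniformly continuous in $t$, so it tends to zero. Every cluster point is thus an equilibrium, and $x(t)\to x^*$.

(b) Choose $S$ attaining the maximum in (8). Put $K=16+16^{\bar p}V$ and $\eta'=(K\varepsilon)^{1/(p-1)}$. For small $\varepsilon$ we have $K\varepsilon\le1/4$, $\eta'\le1$ and $\eta\le\varepsilon^{2/(\bar p-1)}\le1/8$. Define

$$B=\{x:\ -\eta'\le x_i\le\eta\ \text{ for }i\in S,\quad |x_j-c_j|\le K\varepsilon\ \text{ for }j\notin S\}\subset Q.$$

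We check that the field (6) points strictly inward on each face.

Let $j\notin S$ and $x_j=c_j\pm K\varepsilon$. Then $\pm(x_j-u_j)\ge(K-16)\varepsilon$, and $x_j,u_j\ge1/4$. The mean value theorem gives

$$\mp\,\dot x_j/p\ge\varepsilon\big(16^{1-\bar p}(K-16)-V\big)>0.\tag{10}$$

Let $i\in S$ and $x_i=-\eta'$. Then $|x_i|^{p-1}=K\varepsilon$ and $r_i\ge4^{-\bar p}$, so $\dot x_i/p\ge\varepsilon(4^{-\bar p}K-V)>0$.

Finally, let $i\in S$ and $x_i=\eta$. For $j\in S$ we have $|x_j|^p\le|x_j|^{p-1}\le K\varepsilon$, so $v_j=\xi_j+O(\varepsilon)$. For $j\notin S$ we have $v_j=O(\varepsilon)$. As $\eta^{p-1}=\varepsilon^2$, we conclude that

$$\dot x_i/p\le3^{\bar p}\varepsilon^2-\varepsilon\big(h_i(S)-O(\varepsilon)\big)<0\tag{11}$$

if $\Gamma$ is large enough.

Trajectories are $C^1$ near $B$, so these strict inequalities exclude a first exit from $B$. They also show that $\Psi$ decreases when a coordinate is moved inward from a face. Hence the minimum of $\Psi$ over $B$ is attained in the interior. By (4) and $\eta\le1/8$, the distance from $B$ to $x^*$ is at least $1/4$.

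(c) Replace every lower endpoint of $B$ by $-16$. Lemma 2.1 handles the new lower faces. Inequality (10) remains valid on the upper faces, because it only requires the other coordinates to lie in $[-16,16]$.

On a face $x_i=\eta$ with $i\in S$, we still have $v_i=\xi_i+O(\varepsilon)$. Since $\theta$ is increasing, $v_j\ge\xi_j-O(\varepsilon)$ for $j\in S$, and $v_j\ge-O(\varepsilon)$ for $j\notin S$. The off-diagonal entries of $W$ are nonnegative, so $(Wv)_i\ge h_i(S)-O(\varepsilon)$ and (11) holds again. The enlarged box is the required trap. □

**Example 2.1.** Let $\bar p=3$ and

$$W=\frac1{80}\begin{pmatrix}-64&16\\16&-1\end{pmatrix},\qquad c=\begin{pmatrix}1\\2\end{pmatrix}.$$

Both singletons give negative values in (8). For $S=\{1,2\}$,

$$h_1(S)=\frac{2^{2p-1}-4}{5},\qquad h_2(S)=\frac{16-2^{2p-1}}{80}.$$

Thus $\sigma(p)>0$ on $(3/2,5/2)$ and $\sigma(p)<0$ outside $[3/2,5/2]$. For small $\varepsilon$, both networks are globally convergent at $p=1.01$ and at $p=3$, but are trapped from the origin at $p=2$.

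The solution is exponentially stable for every $p$, because $\nabla^2\Psi(x^*)=p^2M\operatorname{diag}\big((x_i^*)^{2p-2}\big)M$ is positive definite. Its region of attraction first shrinks and then grows, contrary to the conjecture in [2, Section 5]. The example also shows that [2, Proposition 3.2(a)] cannot be read as convergence to the solution.

## 3. Encoding a Circuit in the Exponent

Fix an integer $m\ge0$ and a rational tolerance $\zeta\in(0,1/4]$. Put $z(p)=2^m(p-1)/(\bar p-1)$. For $\nu\in\{0,\dots,2^m-1\}$, define a cell and its central part by

$$J_\nu=\{p\in(1,\bar p]:\nu\le z(p)\le\nu+1\},\qquad J_\nu^\zeta=\{p:\nu+\zeta\le z(p)\le\nu+1-\zeta\}.$$

We identify $\nu=\sum_{j=1}^m2^{m-j}b_j$ with its digits $(b_1,\dots,b_m)$.

Let $C(\nu,y)$ be a Boolean circuit with $m$ inputs $b_j$, a further $m'\ge0$ inputs $y_j$, and $G$ gates of the types NOT, binary AND and binary OR. We say that $\nu$ is *accepted* if $C(\nu,y)=1$ for all $y\in\{0,1\}^{m'}$. For $m'=0$, this is ordinary acceptance.

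**Theorem 3.1.** *Given $C$ and $\zeta$, one can compute in polynomial time a rational symmetric positive definite matrix $M$ and a rational vector $q$, of dimension $n=2(m+m'+G)+3$, such that*

$$\|M-I\|\le\zeta,\qquad\|q+\mathbf 1\|\le\zeta,$$

*and the following hold for both networks.*

**(a)** *If $\nu$ is accepted, then the network is globally convergent for every $p\in J_\nu^\zeta$.*

**(b)** *If $\nu$ is not accepted, then the network has a trap for every $p\in J_\nu$.*

**(c)** *If $m'=0$, then $M$ is a Stieltjes matrix, and the traps in (b) can be chosen to contain $[-16,\varepsilon^{2/(p-1)}]^n$, where $\varepsilon=\|M-I\|$.*

The proof passes through a model without a symmetry requirement. A *threshold system* consists of nodes $1,\dots,N$, an output node $o$ among them, and functions

$$g_k(T,p)=\sum_{j\in T,\ j<k}a_{kj}+\alpha_k(2p-1)+\beta_k,\qquad T\subseteq\{1,\dots,N\},$$

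with rational coefficients. Its value is

$$\tau(p)=\max_{T\ni o}\ \min_{k\in T}g_k(T,p).$$

**Lemma 3.1.** *Given a threshold system, $\zeta$, and a rational $\lambda>0$, one can compute in polynomial time a rational admissible pair $(W,c)$ of dimension $N+3$ and a rational $\gamma>0$ such that $\|W\|=1$, $\|c-\mathbf 1\|\le\zeta$ and, for all $p\in(1,\bar p]$,*

$$\tau(p)\ge\lambda\ \Longrightarrow\ \sigma(p)\ge\gamma,\qquad \tau(p)\le-\lambda\ \Longrightarrow\ \sigma(p)\le-\gamma.$$

*If all $a_{kj}\ge0$, then all off-diagonal entries of $W$ are nonnegative.*

**Proof.** After multiplying all coefficients by $4/\lambda$, we may assume that $\lambda=4$. Let $A$ be the least positive integer with

$$\sum_{j<k}|a_{kj}|+(2\bar p-1)|\alpha_k|+|\beta_k|\le A\quad\text{for all }k.$$

Put $\omega_k=4(A+1)^{N-k}$ and $\Omega=\sum_k\omega_k$. Then

$$\omega_k\ge4,\qquad A\sum_{l>k}\omega_l\le\omega_k.\tag{12}$$

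By Taylor's theorem, there is an integer $D\ge2\bar p$, depending only on $\bar p$, such that

$$\big|(1\pm\delta)^{2p-1}-1\mp(2p-1)\delta\big|\le D\delta^2\qquad\text{for }0\le\delta\le\tfrac12.\tag{13}$$

Set $\delta=\min\{\zeta,\,1/(16DA\Omega)\}$ and $L=8A\Omega/\delta$.

We add three indices, denoted by $+$, $-$ and $s$. The first two supply the value of $p$, and the third holds them in place as long as the output node is present. Let $c_\pm=1\pm\delta$, and let all other entries of $c$ be $1$. By (13),

$$\tfrac12\le\xi_\pm\le\tfrac32,\qquad L\,|\xi_++\xi_--2|\le2LD\delta^2\le1.\tag{14}$$

Define a symmetric matrix $\widehat W$ by the following entries, where $k$ is a node and $1\le j<k$:

$$\widehat W_{kj}=\omega_ka_{kj},\qquad \widehat W_{kk}=\omega_k\Big(\beta_k-\frac A\delta\Big),\qquad \widehat W_{k\pm}=\omega_k\frac{A\pm\alpha_k}{2\delta},$$

$$\widehat W_{++}=\widehat W_{--}=-\frac L2,\qquad \widehat W_{s\pm}=L,\qquad \widehat W_{ss}=-2L-2,\qquad \widehat W_{so}=4.$$

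Entries not determined by these formulas and symmetry are zero. Note that $0\le\widehat W_{k\pm}\le A\omega_k/\delta$.

Let $\hat h_i(S)$ be defined as in (8) with $\widehat W$ in place of $W$, and put $T=S\cap\{1,\dots,N\}$. We claim the following.

(P1) If $k\in T$ and both $+$ and $-$ are in $S$, then $|\hat h_k(S)/\omega_k-g_k(T,p)|\le3$.

(P2) If $k\in T$ and neither $+$ nor $-$ is in $S$, then $\hat h_k(S)\le-1$.

(P3) Let $i\in S\cap\{+,-\}$. Then $\hat h_i(S)\ge1$ if $s\in S$, and $\hat h_i(S)\le-1$ otherwise.

(P4) Let $s\in S$. Then $\hat h_s(S)\ge1$ if $\{+,-,o\}\subseteq S$, and $\hat h_s(S)\le-1$ otherwise.

By (12), the nodes $l>k$ and the index $s$ together contribute at most $2$ in absolute value to $\hat h_k(S)/\omega_k$. By (13),

$$\Big|\frac{A+\alpha_k}{2\delta}\,\xi_++\frac{A-\alpha_k}{2\delta}\,\xi_--\frac A\delta-\alpha_k(2p-1)\Big|\le AD\delta\le1.$$

This proves (P1). In the situation of (P2), we have $\hat h_k(S)/\omega_k\le A+2-A/\delta\le-1$.

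For (P3), the diagonal contribution lies in $[-3L/4,-L/4]$, and the contribution of $T$ lies in $[0,L/8]$. The index $s$ contributes $L$ when present. Since $L\ge8$, the claim follows.

For (P4), if $+$, $-$ and $o$ are all present, then $\hat h_s(S)\in[1,3]$ by (14). Removing any of them lowers this value by at least $4$.

Now suppose that $\tau(p)\ge4$, and let $T$ attain the maximum. Put $S=T\cup\{+,-,s\}$. By (P1), (P3) and (P4), $\hat h_i(S)\ge1$ for every $i\in S$.

Suppose instead that $\tau(p)\le-4$, and let $S$ satisfy $\hat h_i(S)>-1$ for every $i\in S$. If $s\in S$, then $\{+,-,o\}\subseteq S$ by (P4). Some $k\in T$ then has $g_k(T,p)\le-4$, and (P1) gives $\hat h_k(S)\le-\omega_k$, a contradiction. So $s\notin S$. Now (P3) excludes $+$ and $-$, and (P2) excludes all nodes. Hence $S=\emptyset$.

The lemma follows with $\gamma=1/\|\widehat W\|$ and $W=\gamma\widehat W$. All numbers used have polynomial bit length. □

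**Proof of Theorem 3.1.** Put $\lambda=\zeta/2$. For each input or gate $w$, introduce two nodes $(w,0)$ and $(w,1)$, in that order. List the pairs for $b_1,\dots,b_m$ first, then those for the $y_j$, and then those for the gates in topological order. The output node is $o=(w_{\rm out},0)$, where $w_{\rm out}$ is the output of $C$.

Write $[w,t]=1$ if $(w,t)\in T$, and $[w,t]=0$ otherwise. For the digits, define

$$g_{(b_j,1)}=z(p)-\sum_{i<j}2^{m-i}\big(1-[b_i,0]\big)-2^{m-j}+\lambda,$$

$$g_{(b_j,0)}=\sum_{i<j}2^{m-i}[b_i,1]+2^{m-j}-z(p)+\lambda.$$

For the other inputs, define

$$g_{(y_j,0)}=\tfrac12,\qquad g_{(y_j,1)}=\tfrac12-[y_j,0].\tag{15}$$

For a gate $w=\neg w'$, put $g_{(w,t)}=[w',1-t]-\frac12$. For $w=w'\wedge w''$, put

$$g_{(w,1)}=[w',1]+[w'',1]-\tfrac32,\qquad g_{(w,0)}=[w',0]+[w'',0]-\tfrac12.$$

For an OR gate, exchange the labels $0$ and $1$ in the last display. This is a threshold system because $z$ is affine in $p$. Its only negative coefficients $a_{kj}$ occur in (15).

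Let $T_{\nu,y}$ be the set of nodes $(w,t)$ such that $w$ has value $t$ on the input $(\nu,y)$. Put $\nu_j=\sum_{i<j}2^{m-i}b_i+2^{m-j}$. At $T=T_{\nu,y}$, we have

$$g_{(b_j,1)}=z(p)-\nu_j+\lambda,\qquad g_{(b_j,0)}=\nu_j-z(p)+\lambda.$$

Here $\nu\ge\nu_j$ if $b_j=1$, and $\nu+1\le\nu_j$ if $b_j=0$. Together with (15) and the truth tables of the gates, this gives two facts.

(Q1) If $p\in J_\nu$, then $g_k(T_{\nu,y},p)\ge\lambda$ for every $k\in T_{\nu,y}$.

(Q2) If $p\in J^\zeta_\nu$, then $g_k(T_{\nu,y},p)\le-\lambda$ for every digit node or gate node $k\notin T_{\nu,y}$.

If $\nu$ is not accepted, choose $y$ with $C(\nu,y)=0$. Then $o\in T_{\nu,y}$, so $\tau(p)\ge\lambda$ on $J_\nu$ by (Q1).

Now let $\nu$ be accepted and $p\in J_\nu^\zeta$. Suppose that some $T\ni o$ satisfies $g_k(T,p)>-\lambda$ for all $k\in T$. By (15), $T$ contains at most one node for each $y_j$. Choose $y$ so that all such nodes belong to $T_{\nu,y}$.

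Since $C(\nu,y)=1$, we have $o\notin T_{\nu,y}$. So there is a first node $k$ in $T\setminus T_{\nu,y}$. It is a digit node or a gate node, and hence its coefficients $a_{kj}$ are nonnegative. All earlier nodes of $T$ lie in $T_{\nu,y}$, so (Q2) gives

$$g_k(T,p)\le g_k(T_{\nu,y},p)\le-\lambda.$$

This contradiction shows that $\tau(p)\le-\lambda$.

Apply Lemma 3.1, and define $M$ and $q$ by (3) with $\varepsilon=\min\{\varepsilon_0,\zeta,\gamma/\Gamma\}$. Parts (a) and (b) follow from Theorem 2.1(a) and (b). If $m'=0$, then all $a_{kj}\ge0$, and Theorem 2.1(c) gives (c). □

## 4. Influence of $p$ on Global Convergence

For either network, let $\mathcal G(M,q)$ be the set of $p\in(1,\bar p]$ for which it is globally convergent.

**Theorem 4.1.** *Fix $\bar p$, a rational $\zeta\in(0,1/4]$, and either network. Consider rational data with $M$ symmetric positive definite, $\|M-I\|\le\zeta$ and $\|q+\mathbf 1\|\le\zeta$.*

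**(a)** *Even for Stieltjes matrices, it is NP-hard to distinguish the following cases:*

- *$\mathcal G(M,q)$ contains an interval of positive length;*
- *for every $p\in(1,\bar p]$, every trajectory from the origin satisfies $\|x(t)-x^*\|\ge1/4$ for all $t\geq 0$.*

**(b)** *Deciding whether $\mathcal G(M,q)\ne\emptyset$ is $\Sigma_2^{\rm P}$-hard.*

**(c)** *For each fixed $p>1$, deciding global convergence is coNP-hard.*

**Proof.** The cells $J_\nu$ cover $(1,\bar p]$. So, for the data of Theorem 3.1, the set $\mathcal G(M,q)$ contains an interval of positive length if some $\nu$ is accepted, and it is empty otherwise. The existence of an accepted $\nu$ is the statement $\exists\nu\,\forall y:\ C(\nu,y)=1$, and deciding such statements is $\Sigma_2^{\rm P}$-complete. This proves (b).

For $m'=0$, the same reduction starts from circuit satisfiability, and Theorem 3.1(c) places the origin in every trap. This proves (a).

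The problem in (c) does not involve $\bar p$, so we may take $\bar p>p$. Take $m=0$, and decrease the fixed tolerance until $p\in J_0^\zeta$. The network is then globally convergent exactly when $C$ is a tautology. □

We next count how often success and failure can alternate. These bounds need no complexity assumption.

**Theorem 4.2.**

**(a)** *For every $m\ge1$, there is a Stieltjes problem of dimension $n=2m+3$ for which $\mathcal G(M,q)$ has at least $2^{(n-5)/2}$ connected components, for both networks.*

**(b)** *Let $m\ge1$, and let $E\subset(1,\bar p]$ have fewer than $2^{m-1}$ elements. There is a Stieltjes problem of dimension at most $6m+1$ on which both networks are trapped from the origin for every $p\in E$, although $\mathcal G(M,q)$ contains an interval of positive length.*

**(c)** *For the $\widetilde\phi^p_{\rm NR}$-network, every P-matrix $M\in\mathbb R^{n\times n}$ and every $q$, the set $\mathcal G(M,q)$ is a union of at most $2^{O(n^2)}$ intervals and points.*

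*In (a) and (b), the data can be taken arbitrarily close to $(I,-\mathbf 1)$.*

**Proof.** (a) Apply Theorem 3.1 to the circuit $C(\nu)=b_m$, which has no gates. Then $\mathcal G(M,q)$ meets all $2^{m-1}$ odd cells and avoids all even cells.

(b) Each point belongs to at most two cells, so some cell $J_\nu$ misses $E$. Apply Theorem 3.1 to a circuit with at most $2m-1$ gates that accepts only this $\nu$.

(c) The inequality $|\theta(a)-\theta(a')|\ge2^{1-p}|a-a'|^p$ gives

$$|\widetilde\phi^p_{\rm NR}(a,b)|\ge2^{1-p}|\min\{a,b\}|^p.$$

Since $M$ is a P-matrix, the continuous positively homogeneous map $x\mapsto\min\{x,Mx\}$ vanishes only at zero. It differs from $\min\{x,Mx+q\}$ by at most $\|q\|$. Hence $\Psi$ has bounded level sets. By the last paragraph of the proof of Theorem 2.1(a), global convergence holds if $x^*$ is the only stationary point. The converse is clear.

Thus $p\notin\mathcal G(M,q)$ exactly when the following system has a solution $(x,u,w)\in\mathbb R^{2n+1}$:

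$$u=x-Mx-q,\qquad w\,\|x-x^*\|_2^2=1,\qquad |x_i|^{p-1}\varphi_i=\sum_{j:\,u_j>0}(I-M)_{ji}\,u_j^{p-1}\varphi_j\quad(1\le i\le n),\tag{16}$$

where $\varphi_i=x_i|x_i|^{p-1}-(u_i)_+|u_i|^{p-1}$.

We use the following case of Khovanskii's bound for Pfaffian systems [12] (see [9, Section 3]). Let $f_1,\dots,f_\ell$ be exponentials of polynomials of degree at most two on $\mathbb R^d$. Consider finitely many polynomials of degree at most three in the coordinates and in $f_1,\dots,f_\ell$. Their common zero set has at most $2^{\ell(\ell-1)/2}(C_0d)^{d+\ell}$ connected components, where $C_0$ is an absolute constant.

Fix one of the $9^n$ sign patterns of $(x,u)$ and delete the vanishing terms from (16). Write the nonzero coordinates as $x_i=\pm e^{s_i}$ and $u_i=\pm e^{t_i}$, and let $p$ range over $\mathbb R$. The system now has the above form, with $d\le2n+2$ variables $p,w,s_i,t_i$ and $\ell\le4n$ exponentials

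$$e^{s_i},\qquad e^{(p-1)s_i},\qquad e^{t_i},\qquad e^{(p-1)t_i}.$$

Its solution set has at most $2^{O(n^2)}$ components, and each projects to an interval or a point on the $p$-axis. Take the union over all sign patterns, and then its complement in $(1,\bar p]$. This proves (c). □

## 5. Discussion of the Results

*The source of the difficulty.* For the problems in Theorem 3.1, the projection map $x\mapsto(x-F(x))_+$ is a contraction with factor at most $\zeta$. The solution is also the solution of the single linear system $Mx=-q$. The hardness therefore comes from the reformulation (1)–(2). It arises just outside the sufficient condition of [2]. Indeed, if $M-I=-\varepsilon W$ is positive definite, then $\sum_{i\in S}\xi_ih_i(S)<0$ for every nonempty $S$, so $\sigma(p)<0$ for all $p$.

*The initial condition.* The tables in [2] use $x^0=\mathbf 1$. By homogeneity, replacing $q$ by $\Lambda q$ with $\Lambda>0$ replaces each trajectory $x(t)$ by $\Lambda x(\Lambda^{2p-2}t)$. Fix $p_0\in(1,\bar p)$ and take $\Lambda=\varepsilon^{-\lceil 2/(p_0-1)\rceil}$, which has polynomial bit length. For $p\ge p_0$, the scaled traps of Theorem 3.1(c) contain all of $[-1,1]^n$. We may also prepend a fixed number of digits that the circuit requires to be $1$, so that every accepted cell lies in $[p_0,\bar p]$. Theorem 4.1(a) then holds on this range with all initial points in $[-1,1]^n$ in place of the origin. In this version, $q$ is no longer close to $-\mathbf 1$.

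*Discretization.* For $p\ge2$, the field (6) is Lipschitz on $Q$ with a constant depending only on $\bar p$. For every step size $h$ below the reciprocal of this constant, $x_i-h\,\partial_i\Psi(x)$ is nondecreasing in $x_i$. The face inequalities in Theorem 2.1 then show that its traps are also invariant under the explicit Euler method.

*Limitations.* These are worst-case results in exact arithmetic. The data have polynomial bit length, but some coefficients are exponentially small, and a solver with fixed precision need not detect the traps. We give no bound on the convergence time for successful exponents.

## 6. Concluding Remarks

The continuous exponent introduced in [2] does enlarge the set of problems that these networks solve. By Theorem 4.2(b), no list of subexponentially many values can replace the interval $(1,\bar p]$. However, the successful exponents can encode an arbitrary circuit, even for symmetric problems arbitrarily close to $F(x)=x-\mathbf 1$. This rules out a monotone law for the regions of attraction and, unless ${\rm P}={\rm NP}$, any polynomial-time test for the existence of a successful exponent in this range.

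For the $\widetilde\phi^p_{\rm NR}$-network, the largest number of alternations lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$. Its exact order remains open.
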